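# Universal dynamics of evolution strategies in high-dimensional convex problems: arbitrary flows and convergence curves over finite horizons

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the standard self-adaptive $(1,\lambda)$-evolution strategy, with Gaussian mutations, any $\lambda\geqslant3$, and log-normal learning parameter $\sqrt{\theta/d}$, where $d$ is the dimension and $\theta>0$ is arbitrary. Given a smooth flow on a compact manifold, a continuous rate function of any sign, a finite horizon and a tolerance, we construct symmetric, strongly convex problems with Lipschitz gradient on which the strategy simulates these data. For all large $d$, a run started in a suitable set of states follows the flow with high probability, changes its error at the prescribed rate, and ends in the same set. In this sense every convergence curve is possible, chaos occurs with the usual mutation operators, and geometric convergence can coexist with geometric divergence. The same holds for a derandomized rule and for a damped one-fifth success rule. The almost sure rate in a fixed dimension is not determined.

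*Keywords:* Evolution strategies; Self-adaptation; Convex problems; Markov chains; Chaos

## 1. Introduction

Bienvenüe and François [7] reduced the convergence of self-adaptive evolution strategies (ES) on the sphere to the study of a Markov chain, the distance to the optimum divided by the step length. They also gave two warnings. The first is geometrical: on an asymmetric convex function the mean step can point uphill, and they attributed convergence to symmetry more than to convexity. The second is dynamical: with two-point mutations and infinitely many offspring, the normalized chain is chaotic. These examples leave open how complex the algorithm in actual use can be when the problem is both symmetric and convex.

Later work has mostly concerned stability. Auger [3] proved the stability of the chain on the one-dimensional sphere. The method was extended to scaling-invariant functions in [4]. For derandomized rules, Touré, Auger and Hansen [20] proved that a linear rate exists on smooth functions of this class, its sign being left to simulation. Gissler [10] obtained the sign on quadratics, and local convergence near nondegenerate minima, for small learning rates and large damping. The continuous-time model converges on convex quadratics [2], and the elitist $(1+1)$-ES converges linearly on all smooth strongly convex functions [1]. Steady-state analyses in large dimension predict linear convergence of self-adaptation on spheres and ellipsoids [5,6]. The classical counterexample to self-adaptation relies on a local optimum [16]. One might therefore expect symmetric strongly convex problems to behave qualitatively like the sphere.

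This paper shows that, on the time scale of $d$ generations, these hypotheses impose no qualitative restriction on the dynamics. Let $\varphi_t$ be a smooth flow on a compact manifold $M$ and let $\rho$ be a continuous function on $M$. Fix a horizon $T$ and a tolerance $\varepsilon$. Theorem 5.1 provides strongly convex squared norms $f_d$, a compact set $K$ of normalized states, a scale-free observable $\pi$ with values in $M$, and a constant $C$, such that for large $d$ a run started in $K$ satisfies

$$\pi(X_{\lfloor Cdt\rfloor})\approx\varphi_t(p),\qquad \ln\frac{\|X_{\lfloor Cdt\rfloor}\|}{\|X_0\|}\approx\int_0^t\rho(\varphi_s(p))\,ds,\qquad p=\pi(X_0),$$

for $t\leqslant T$. With probability at least $1-\varepsilon$, the errors are below $\varepsilon$ and the run ends in $K$, so that the statement can be applied again. The condition number of $f_d$ depends on the data, including $T$ and $\varepsilon$, but it is bounded in $d$.

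Statements of this kind are known for competing species [17] and potential wells [19]. Prescribed convergence curves go back to the analysis of GMRES [11], and other pathologies of smooth convex optimization are collected in [8]. We know of no such result for evolution strategies. Our proof uses Takens' embedding theorem [18] and classical averaging [14]. It also uses an idea familiar from ridge functions, that some coordinates act as noise for the others (see [13]). The main new ingredients are a convex function in which this noise is an arbitrary function of the position, and a periodic motion along which a convex landscape looks almost linear most of the time.

Section 2 derives a diffusion limit, and Section 3 constructs the periodic motion. Section 4 contains two lemmas on feedback and averaging. The main theorem is proved in Section 5, and examples follow in Section 6.

## 2. The $(1,\lambda)$-evolution strategy in block problems

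Fix $\lambda\geqslant3$. From the state $(X_n,\sigma_n)$, the strategy creates the offspring

$$X_n+\sigma_n\eta^\ell\xi^\ell,\qquad \ell=1,\dots,\lambda,$$

where the $\xi^\ell$ are independent standard Gaussian vectors in $\mathbb R^d$. The offspring with the least objective value, labeled $\star$, becomes $X_{n+1}$. We consider three rules for the step length.

- **(SA)** *Self-adaptation.* Here $\eta^\ell=\exp(\tau\zeta^\ell)$ with independent standard normal $\zeta^\ell$, $\tau=\sqrt{\theta/d}$, $\theta>0$, and $\sigma_{n+1}=\sigma_n\eta^\star$.
- **(DR)** *The derandomized rule* of [10,20], with one parent. Here $\eta^\ell=1$ and $\sigma_{n+1}=\sigma_n\exp\big(\theta(\|\xi^\star\|^2-d)/(2d)\big)$, with $0<\theta\leqslant1$.
- **(SR)** *A damped success rule.* Here $\eta^\ell=1$ and $\sigma_{n+1}=\sigma_n\exp(\theta(p_n-1/5)/d)$, where $\theta>0$ and $p_n$ is the fraction of offspring better than $X_n$.

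Let $\mathcal N_*$ be the minimum of $\lambda$ independent standard normal variables, and put

$$c=-E[\mathcal N_*],\qquad b=E[\mathcal N_*^2]-1 .$$

Given positive proportions $\alpha_1,\dots,\alpha_k$ with sum one, split the coordinates into $k$ blocks of sizes $d_i=\alpha_id+O(1)$. Let $r(x)\in\mathbb R^k$ be the vector of Euclidean norms of the blocks of $x$. A *convex block problem* is a sequence

$$f_d(x)=F(r(x))^2,\qquad x\in\mathbb R^d,$$

with the following properties. For some integer $l$, $F^{2l}$ is a homogeneous polynomial in $r_1^2,\dots,r_k^2$ with nonnegative coefficients. The function $F(r(x))$ is a norm. For $x\neq0$, the eigenvalues of $\nabla^2f_d(x)$ lie between two positive constants independent of $x$ and $d$.

Thus $f_d$ is symmetric and strongly convex, and its gradient is Lipschitz. Since only ranks matter, the strategy behaves identically on the convex polynomial $f_d^{\,l}$. The case $k=1$ is the sphere. The first lemma allows us to design such problems locally.

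**Lemma 2.1.** *Let $F_0$ be convex, $C^1$ and homogeneous of degree one on an open convex cone in $(0,\infty)^k$. Assume that its partial derivatives are positive on a compact set $D$. Then, for any proportions, there are convex block problems for which $\nabla F$ is arbitrarily close to $\nabla F_0$, uniformly on $D$.*

**Proof.** Let $D'$ be a compact neighborhood of $D$ on which the partial derivatives remain positive. By convexity and Euler's identity, the norm

$$F_1(r)=\max_{p\in D'}\sum_i\partial_iF_0(p)\,|r_i|$$

equals $F_0$ on $D'$. Take a dense sequence $(p^j)$ in $D'$, and set

$$F(r)^{2l}=\sum_{j\leqslant l}\ \sum_{\pm}\Big(\sum_i\pm\,\partial_iF_0(p^j)\,r_i\Big)^{2l}+\big(\|r\|/l\big)^{2l},$$

where the second sum runs over all $2^k$ choices of signs. As $l\to\infty$, these norms converge pointwise to $F_1$. Pointwise convergence of differentiable convex functions to a differentiable limit implies locally uniform convergence of the gradients [15, Theorem 25.7]. This gives the approximation on $D$.

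The sum over signs removes all odd powers, so $F$ is nondecreasing in each $r_i\geqslant0$. Hence $N_d=F\circ r$ is a norm, and each sum over signs is convex in $x$. The last term bounds the Hessian of $N_d^{2l}$ from below by a multiple of $\|x\|^{2l-2}$, and the chain rule gives a similar upper bound. Both constants are independent of $d$. Finally, $\nabla^2(N_d^2)$ and $N_d^{2-2l}\nabla^2(N_d^{2l})$ are both combinations, with constant positive coefficients, of the nonnegative matrices $\nabla N_d\nabla N_d^T$ and $N_d\nabla^2N_d$. They are therefore comparable. □

By rotational symmetry within blocks, $(r(X_n),\sigma_n)$ is a Markov chain. By homogeneity, so is the normalized state

$$Z_n=r(X_n)/S_n,\qquad\text{where } S_n=d\sigma_n/(2c).$$

This is the analogue of the chain in [7]. For $(r,S)\in(0,\infty)^{k+1}$, put

$$\mathbf n=\frac{\nabla F(r)}{\|\nabla F(r)\|},\qquad e_i=\frac{\alpha_iS}{r_i},\qquad a=\mathbf n\cdot e .$$

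**Lemma 2.2.** *Consider a convex block problem, let $d\to\infty$, and assume that $(r(X_0),S_0)$ converges in $(0,\infty)^{k+1}$. In the time $t=2c^2n/d$, and up to the exit from compact sets, $(r(X_n),S_n)$ converges in law to the solution of*

$$\dot r=S\,(e-\mathbf n),\qquad d\ln S=g(a)\,dt+\varsigma\,dB, \tag{1}$$

*where $B$ is a Brownian motion. With $\Phi$ the normal distribution function, the coefficients are as follows.*

| Rule | $g(a)$ | $\varsigma^2$ |
|---|---|---|
| (SA) | $\theta\,(b-2c^2a)/(2c^2)$ | $\theta/(2c^2)$ |
| (DR) | $\theta\,(b-2c^2a)/(4c^2)$ | $\theta^2/(4c^2)$ |
| (SR) | $\theta\,(\Phi(-ca)-1/5)/(2c^2)$ | $0$ |

*In each case $g$ is smooth and Lipschitz, and*

$$g'<0,\qquad g(0)>0,\qquad g(1)+\varsigma^2<0. \tag{2}$$

**Proof.** All estimates are uniform for $(r,S)$ in a compact set, so that $\sigma$ is of order $1/d$. Consider one offspring of $x$, with block norms $r^+$. Let $\xi^{(i)}$ be the $i$th block of its mutation, and let $G_i$ be the component of $\xi^{(i)}$ along the $i$th block of $x$. Then $G$ is standard Gaussian in $\mathbb R^k$, and

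$$\frac{r_i^+-r_i}{\sigma}=\frac{2\eta r_iG_i+\sigma\eta^2\|\xi^{(i)}\|^2}{r_i^++r_i}=G_i+ce_i+o(1)$$

in probability. This quantity is bounded in every $L^p$. It follows that

$$F(r^+)-F(r)=\sigma\|\nabla F\|\,\big(\mathbf n\cdot G+ca+o(1)\big). \tag{3}$$

With probability tending to one, the selected offspring is the one minimizing $\mathbf n\cdot G$. Hence $E[G^\star]\to-c\,\mathbf n$. The increment of $r$ has mean $c\sigma(e-\mathbf n)+o(1/d)$ and variance $O(d^{-2})$. By (3), the success probability tends to $\Phi(-ca)$, which gives the coefficients of (SR).

For the other rules, put $\Psi(y)=\lambda\,\mathrm P[f_d(x+\sigma\eta\xi)>y]^{\lambda-1}$. The law of $(\eta^\star,\xi^\star)$ has density $\Psi(f_d(x+\sigma\eta\xi))$ with respect to that of $(\eta,\xi)$. Keep $\Psi$ fixed and set

$$\Psi_s=\Psi(f_d(x+\sigma\exp(s)\xi)),\qquad \Omega(s)=E[\Psi_s].$$

By the heat equation, $\Omega'(s)$ is $\sigma^2\exp(2s)$ times the Laplacian of $E[\Psi_s]$ with respect to $x$. On functions of $r$, this Laplacian is $\sum_i\big(\partial_i^2+(d_i-1)r_i^{-1}\partial_i\big)$. Differentiating the Gaussian density, we obtain the exact identity

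$$\Omega'(s)=E\big[(\|\xi\|^2-d)\Psi_s\big]=\sum_iE\Big[\Big(G_i^2-1+\frac{\sigma\exp(s)(d_i-1)}{r_i}\,G_i\Big)\Psi_s\Big].$$

In particular $\Omega'(s)=O(1+\exp s)$. When $d\to\infty$ and $s\to0$, (3) shows that $\Psi_s-\lambda(1-\Phi(\mathbf n\cdot G))^{\lambda-1}$ tends to zero in probability. Since $\sigma d_i/r_i\to2ce_i$, we get $\Omega'(s)\to b-2c^2a$.

The mean increment of $\ln\sigma$ is $\tau E[\zeta\,\Omega(\tau\zeta)]=\tau^2E[\Omega'(\tau\zeta)]$ for (SA), and $\theta\,\Omega'(0)/(2d)$ for (DR). Both $\zeta$ and $(\|\xi\|^2-d)/\sqrt d$ are asymptotically independent of $G$. The second moments of the increment are thus equivalent to $\theta/d$ and $\theta^2/(2d)$. All fourth moments are $O(d^{-2})$. Convergence of the rescaled means and covariances, with negligible jumps, implies convergence to (1) by the diffusion approximation theorem [9, Chapter 7, Corollary 4.2], applied after a cut-off outside a compact set.

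For (SA) and (DR), condition (2) follows from $1<b+1<2c^2$. When $\lambda=3$, this holds because $c=3/(2\sqrt\pi)$ and $b=\sqrt3/(2\pi)$. When $\lambda\geqslant4$, we have $c>1$ and $b+1=c^2+\operatorname{Var}\mathcal N_*$, and the variance is at most one by the Gaussian Poincaré inequality. For (SR), use $\Phi(-c)\leqslant\Phi(-0.846)<1/5$. □

**Comments.** On the sphere, (1) contains the progress rate and the self-adaptation response of [5]. The inequality $g(0)>0$ expresses the growth of the step length on linear functions [12].

If the noise in (1) is neglected, every steady state converges. Indeed, suppose that $\dot r=\varrho r$ and $\dot S=\varrho S$. Then $\varrho\,\mathbf n\cdot r=S(a-1)$ and $\varrho=g(a)$. The inequality $\varrho\geqslant0$ would give $a\geqslant1$, and then $\varrho<0$. A steady-state analysis therefore predicts convergence in every convex block problem. To obtain anything else, we need a recurrent motion along which $a$ is small on average.

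## 3. A periodic motion that increases the step length

In this section $W=\operatorname{diag}(w_1,\dots,w_m)$ and $\beta\in\mathbb R^m$ have positive entries. We consider

$$\dot q=\beta-v(t)\,Wq. \tag{4}$$

This is a model of (1) in which $\beta$ stands for $e$ and $vWq$ stands for part of the unit vector $\mathbf n$. We want $vWq$ to have almost unit length although $\beta$ is small. The idea is to let many coordinates grow slowly, and then to push them down one after another.

**Lemma 3.1.** *For each $\gamma\in(0,1)$ there exist $m$, $W$, $\beta$ with $\|\beta\|<\gamma$, and a smooth periodic function $v>0$, with the following properties. The function $v$ has exactly two critical points per period, both nondegenerate. The periodic solution of (4) satisfies $\max\|vWq\|<1$, and the time average of $\|vWq\|^2$ exceeds $1-\gamma$.*

**Proof.** Take a large period $P$, and first let $v(t)=e^t$ on $[0,P)$. For $s\in I=[\sqrt P,P-\sqrt P]$, let $q_s$ be the periodic solution of $\dot q=1-ve^{-s}q$, and put $n_s=ve^{-s}q_s$. With $G(x)=\exp(x-e^x)$, we have

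$$n_s(t)=G(t-s)\Big[q_s(0)\exp(e^{-s})+t+\int_0^t\big(\exp(e^{t'-s})-1\big)\,dt'\Big].$$

Put $A=e^{t-s}$. The integral is at most $\sum_{j\geqslant1}A^j/(j\,j!)\leqslant2e^A/A$, so its contribution to $n_s$ is at most $2$. The periodicity relation $q_s(0)=e^{s-P}n_s(P-)$ then gives $q_s(0)\leqslant1$ for large $P$. Since $(1+|x|)G(x)$ is bounded,

$$n_s(t)=s\,G(t-s)+O(1)$$

uniformly in $P$, $s$ and $t$. The measure $4s^{-2}ds$ on $I$ has mass at most $4/\sqrt P$. Therefore

$$\Big(\int_I n_s(t)^2\,\frac{4\,ds}{s^2}\Big)^{1/2}=\Big(4\int_IG(t-s)^2\,ds\Big)^{1/2}+O(P^{-1/4}).$$

Now $\int_{\mathbb R}G^2=1/4$. The right side is thus at most $1+o(1)$ for all $t$, and it tends to one uniformly on $[2\sqrt P,P-2\sqrt P]$.

Fix a large $P$. Approximate the integral, uniformly in $t$, by a Riemann sum $\sum_j\beta_j^2n_{s_j}(t)^2$, and put $w_j=e^{-s_j}$. After multiplying $\beta$ by a constant close to one, the three required inequalities hold.

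Finally, approximate $v$ from below, in $L^1$, by smooth positive functions with two nondegenerate critical points. This replaces the jump by a short descent. The periodic solutions are positive and converge uniformly, so the strict inequalities persist. □

The objective function does not depend on time, so $v$ has to be produced by a feedback $v=1/\Theta(q)$. We also need to control the response to a change in the drive $\beta$. Consider

$$\dot q=\chi\beta-Wq/\Theta(q), \tag{5}$$

where $\chi$ is a parameter.

**Lemma 3.2.** *For each $\gamma\in(0,1)$ there exist $m$, $W$, $\beta$, positive numbers $w_*,\beta_*$, and a smooth function $\Theta>0$ with the following properties. For $\chi$ near $1$, (5) has a hyperbolic attracting periodic orbit $C_\chi\subset(0,\infty)^m$, depending smoothly on $\chi$. Denote time averages on it by $\langle\cdot\rangle_\chi$. Then:*

(a) *$\|Wq\|^2+w_*^2<\Theta^2$ on $C_1$;*

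(b) *the function*
$$\vartheta=\frac{\|Wq\|^2+w_*^2}{\Theta^2}-\frac{\beta\cdot Wq+\beta_*w_*}{\Theta}$$
*satisfies $-\gamma\leqslant\vartheta\leqslant1$ on $C_1$, and $\langle\vartheta\rangle_1\geqslant1-\gamma$;*

(c) *$J(\chi)=\chi\beta_*-w_*\langle1/\Theta\rangle_\chi$ satisfies $J(1)=0$ and $J'(1)>0$.*

**Proof.** *The orbit.* Apply Lemma 3.1 with $\gamma/4$. Use the time $s$ given by $ds=v\,dt$, and denote $d/ds$ by a prime. With $U=1/v$, Eq. (4) becomes $q'=U\beta-Wq$.

Add two coordinates $q_-,q_+$ obeying equations of the same form, with rates $w_0$ and $2w_0$ and a common drive $\beta_0$. Then

$$y=2w_0(q_--q_+)/\beta_0,\qquad p=2w_0^2(2q_+-q_-)/\beta_0$$

are linear coordinates on their plane, and

$$y'=p,\qquad p'=2w_0^2(U-y)-3w_0p. \tag{6}$$

Prescribe $y(s)=1/v$, with the function $v$ of Lemma 3.1, and redefine $U$ by (6). For large $w_0$, the new function $U=y+O(1/w_0)$ is uniformly close to the old one. The inequalities of Lemma 3.1 persist, with $dt=U\,ds$. They also survive the addition of $q_\pm$ if $\beta_0$ is small. All periodic responses are positive because $U>0$.

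Since $y$ has just two critical points, both nondegenerate, $(y,p)$ describes a smooth simple closed curve. We can therefore choose a smooth function $\Theta(y,p)>0$ equal to $U$ on this curve. In the time $ds=dt/\Theta$, Eq. (5) consists of the planar system

$$y'=p,\qquad p'=H(y,p,\chi):=2w_0^2(\chi\Theta-y)-3w_0p,$$

and of contracting linear equations driven by it. The orbit is hyperbolic and attracting as soon as $\oint H_p\,ds<0$, and it then persists for $\chi$ near $1$.

The part of the curve where $p>0$ is a graph $p=P(y)$. Adding a locally supported multiple of $p-P(y)$ to $\Theta$, we can change $H_p$ at will on compact pieces of this arc. This changes neither the orbit nor the values of $H_\chi=2w_0^2\Theta>0$ on it. Positivity of $\Theta$ is kept by taking the support close to the curve.

*The response to $\chi$.* Let $\bar y(\chi)$ be the mean of $y$ on the orbit, in the time $s$. We shall arrange that $d\bar y/d\chi>0$ at $\chi=1$. The first-order displacement of the orbit is measured by $\Delta=p\,\partial_\chi p-p'\,\partial_\chi y$. This quantity does not depend on the choice of phase, and is periodic. The variational equation gives $\Delta'=H_p\Delta+pH_\chi$. When $\oint H_p\,ds<0$, it follows that

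$$\Delta(s)=\int_{-\infty}^s(pH_\chi)(s_1)\exp\Big(\int_{s_1}^sH_p\Big)\,ds_1 .$$

Choose $s_0$ with $p(s_0)>0$ and $y(s_0)<\bar y(1)$. Subtract from $H_p$ a large multiple $L$ of a nonnegative bump function supported in the arc $p>0$ and equal to one near $s_0$. Then $\oint H_p\,ds<0$. In $\Delta(s_0)$, the current passage through the arc contributes at least a positive constant times $1/L$. All earlier times contribute an amount exponentially small in $L$. Fix $L$ such that $\Delta(s_0)>0$.

Next choose an interval $I$ around $s_0$ on which $p>0$, $\Delta>0$ and $y<\bar y(1)$, and so short that

$$\oint H_p\,ds+\int_I\frac{pH_\chi}{\Delta}\,ds<0 .$$

Let $\tilde\Delta=\Delta+L_1\phi$, where $\phi\geqslant0$ is a nonzero bump function supported in $I$. On $I$, replace $H_p$ by $(\tilde\Delta'-pH_\chi)/\tilde\Delta$. The integral of $H_p$ increases by $\int_IpH_\chi(1/\Delta-1/\tilde\Delta)\,ds$, so it stays negative for every $L_1>0$. The new displacement is $\tilde\Delta$.

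The sign of $d\bar y/d\chi$ at $1$ is that of the derivative of $\oint(y-\bar y(1))\,ds$. The modification does not affect the contribution of the arc outside $I$. On $I$ we have $ds=dy/p$, and $\partial_\chi p=\tilde\Delta/p$ at fixed $y$. The derivative thus increases by

$$L_1\int_I\frac{(\bar y(1)-y)\,\phi}{p^2}\,ds,$$

and it is positive for large $L_1$.

*Conclusion.* Integrating the planar system over a period gives $\chi\oint\Theta\,ds=\oint y\,ds$. Hence $\langle1/\Theta\rangle_\chi=\chi/\bar y(\chi)$. With $w_*=\beta_*\bar y(1)$ we get $J(\chi)=\chi\beta_*(1-\bar y(1)/\bar y(\chi))$, which proves (c). For small $\beta_*$, property (a) holds and $\|(\beta,\beta_*)\|<\gamma/2$. The second fraction in $\vartheta$ then lies in $[0,\gamma/2]$, and (b) follows. □

## 4. Remarks on feedback and averaging

From now on, $M$ is a compact Riemannian manifold without boundary, of positive dimension. The flow $\varphi_t$ is generated by a smooth vector field $V$, and $\rho:M\to\mathbb R$ is continuous.

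The squared norms of the main blocks of our problem will approximately obey

$$\dot s_i=s_1-\kappa(s)\,i\,s_i,\qquad i=1,\dots,N, \tag{7}$$

where $\kappa>0$ depends only on the direction of $s\in(0,\infty)^N$. This one scalar function is enough to encode both $\varphi$ and $\rho$.

**Lemma 4.1.** *Let $N=2\dim M+2$ and $T,\varepsilon>0$. There exist a smooth $\kappa$, a number $\omega>0$, a compact set $K_0$ of directions, and a continuous map $\pi$ from a neighborhood of $K_0$ to $M$, with $\pi(\operatorname{int}K_0)=M$, such that the following holds. A solution of (7) with initial direction in $K_0$ has its direction in $\operatorname{int}K_0$ at all positive times. Moreover, with $p=\pi(s(0))$, for all $t\leqslant T$ and all $i$,*

$$\operatorname{dist}\big(\pi(s(t/\omega)),\varphi_t(p)\big)<\varepsilon,\qquad \Big|\frac12\ln\frac{s_i(t/\omega)}{s_i(0)}-\int_0^t\rho(\varphi_{t'}(p))\,dt'\Big|<\varepsilon .$$

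**Proof.** Put $n=N-1$. Takens' theorem [18, Theorem 3] states that, for a generic pair $(V,\rho)$ of class $C^n$, the map

$$\iota=(\rho,V\rho,\dots,V^{n-1}\rho):M\to\mathbb R^n$$

is an embedding. The conclusions allow an error on a finite interval, so we may assume that this holds and that the pair is smooth.

Consider the system

$$\dot y_0=y_1,\quad\dots,\quad\dot y_{n-2}=y_{n-1},\quad\dot y_{n-1}=H(y), \tag{8}$$

written $\dot y=\mathsf Ay+\mathsf bH(y)$. Choose a row vector $\mathsf k$ such that the companion matrix $\mathsf A+\mathsf{bk}$ has all its eigenvalues equal to $-1$. Choose an inner product for which $(E,(\mathsf A+\mathsf{bk})E)<0$ whenever $E\ne0$.

For $y$ near $\iota(M)$, let $\iota(\pi y)$ be the nearest point of $\iota(M)$ for this inner product. Put $E=y-\iota(\pi y)$ and $H(y)=V^n\rho(\pi y)+\mathsf kE$. Then

$$\dot y=d\iota\big(V(\pi y)\big)+(\mathsf A+\mathsf{bk})E .$$

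The first term is orthogonal to $E$, so the distance to $\iota(M)$ decreases strictly while it is positive. Thin closed tubes around $\iota(M)$ are therefore mapped into their interiors. Fix a tube so thin that, on $[0,T]$, $\pi y(t)$ and $\int_0^ty_0$ are within $\varepsilon/2$ of $\varphi_t(\pi y(0))$ and of the corresponding integral of $\rho$.

Given a solution of (8), let $Y>0$ satisfy $\dot Y(t)/Y(t)=2\omega y_0(\omega t)$. By induction,

$$Y^{(j)}/Y=\omega^j\big(2y_{j-1}+\text{a polynomial in }y_0,\dots,y_{j-2}\big),\qquad1\leqslant j\leqslant N, \tag{9}$$

where $y_n$ means $H(y)$. Write $\partial=d/dt$ and put

$$U=\prod_{j=1}^N(\partial+j)\,Y,\qquad s_i=\prod_{j\neq i}(\partial+j)\,Y .$$

Then $\dot s_i=U-is_i$. The $N$ polynomials defining the $s_i$ form a basis of the polynomials of degree less than $N$. Together with the triangular form of (9), this shows that the direction of $s$ is a diffeomorphic image of $y$. Near the tube we also have

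$$U=N!\,Y(1+O(\omega)),\qquad s_i=\frac{N!}{i}\,Y(1+O(\omega)).$$

Let $K_0$ be the image of the tube, and transport $\pi$ accordingly. Near $K_0$, the quotient $\kappa=s_1/U=1+O(\omega)$ is a smooth function of the direction. Extend it to a smooth positive function. The field (7) is $\kappa$ times the field $(U-is_i)_i$, so it has the same orbits, with time changed by a factor $1+O(\omega)$. The conclusions follow for small $\omega$. □

The second lemma is a form of the averaging principle of Pontryagin and Rodygin [14], adapted to a slow variable that is only continuous.

**Lemma 4.2.** *Let $G(y,p)$ be smooth, with $p$ in a compact set. Assume that $\dot y=G(y,p)$ has a hyperbolic attracting equilibrium or periodic orbit $C_p$, depending continuously on $p$. For each small $\gamma>0$ there exist $\gamma'\in(0,\gamma)$ and $c_1>0$ with the following property.*

*As $\nu\to0$, consider scales $h_\nu\to0$ and continuous paths $(y,p)$ on intervals $[0,T_\nu]$ of bounded length. Assume that $\operatorname{dist}(y,C_p)$ is at most $\gamma$ throughout and at most $\gamma'$ initially. Assume also that, uniformly over intervals $[t,t']$ of length $O(h_\nu)$,*

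$$p(t')-p(t)\to0,\qquad y(t')-y(t)-\frac1{h_\nu}\int_t^{t'}G(y,p)\to0 .$$

*Then:*

(a) *$\operatorname{dist}(y(t),C_{p(t)})\leqslant\frac\gamma2\exp(-c_1t/h_\nu)+o(1)$, uniformly in $t$;*

(b) *if $\Psi$ is continuous, $\bar\Psi(p)$ is its time average on $C_p$, and $h_\nu=o(h'_\nu)$, then $\int_t^{t'}(\Psi(y,p)-\bar\Psi(p))=o(h'_\nu)$ uniformly over intervals of length $O(h_\nu')$.*

**Proof.** By hyperbolicity and compactness there are $C_0\geqslant1$ and $c_0,\gamma_0>0$ such that, for fixed $p$, a solution starting at distance $D\leqslant\gamma_0$ from $C_p$ is at distance at most $C_0D\exp(-c_0s)$ at time $s$. Choose $L$ with $C_0\exp(-c_0L)\leqslant1/2$, and put $\gamma'=\min(\gamma_0/2,\gamma/(4C_0))$.

Cut time into windows of length $Lh_\nu$. By Gronwall's lemma, on each window the path is within $o(1)$ of a solution with fixed $p$. The distances at the beginnings of the windows satisfy $D_{j+1}\leqslant D_j/2+o(1)$. Within window $j$ the distance is at most $C_0D_j+o(1)$. This gives (a).

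For fixed $p$, the averages of $\Psi$ along solutions converge to $\bar\Psi(p)$, uniformly in $p$ and in starting points within $\gamma_0$ of $C_p$. Apply the same comparison on windows of length $jLh_\nu$. Incomplete windows contribute $O(jh_\nu)$. Letting $\nu\to0$ and then $j\to\infty$ gives (b). □

## 5. Universality in convex problems

**Theorem 5.1.** *Fix $\lambda\geqslant3$ and one of the rules (SA), (DR), (SR). Let $M,\varphi,\rho$ be as in Section 4, and let $T>0$ and $0<\varepsilon<1$. There exist*

- *a convex block problem with $k=2\dim M+k_0$ blocks, where $k_0$ depends only on the strategy;*
- *a constant $C>0$, and a compact set $K$ contained in an open cone $O\subset(0,\infty)^k$;*
- *a continuous map $\pi:O\to M$, constant on rays, with $\pi(\operatorname{int}K)=M$;*

*with the following property. Put $n(t)=\lfloor Cdt\rfloor$. For all sufficiently large $d$ and every initial state with $Z_0\in K$, the statements below hold together with probability at least $1-\varepsilon$, where $p=\pi(Z_0)$.*

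(i) *For all $t\leqslant T$, we have $Z_{n(t)}\in O$ and $\operatorname{dist}\big(\pi(Z_{n(t)}),\varphi_t(p)\big)<\varepsilon$.*

(ii) *For all $t\leqslant T$, both*
$$\ln\frac{\|X_{n(t)}\|}{\|X_0\|}\qquad\text{and}\qquad\frac12\ln\frac{f_d(X_{n(t)})}{f_d(X_0)}$$
*are within $\varepsilon$ of $\int_0^t\rho(\varphi_s(p))\,ds$.*

(iii) *$Z_{n(T)}\in K$.*

*For (SR), the probability tends to one as $d\to\infty$, uniformly over $Z_0\in K$.*

The problem has four kinds of blocks. The *main* blocks follow (7). The *pump* blocks follow (5), and push the step length upward. A *gauge* block follows the step length and weakens the pump when the step length is large. A very small *valve* block absorbs a prescribed part of the unit normal. The valve realizes the feedback, and its small size preserves convexity.

**Proof.** Take the data of Lemma 3.2 for a $\gamma$ such that

$$\gamma\max_{[0,2]}|g'|<\min\Big(g(0),\ (1-\gamma)\min_{[0,2]}|g'|\Big). \tag{10}$$

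Take the data of Lemma 4.1 with tolerance $\varepsilon/2$. Let $K_1$ be a compact neighborhood of $K_0$ inside the domain of $\pi$. For the main block norms $r_1,\dots,r_N$, write

$$s_i=r_i^2,\qquad x=(r_2/r_1,\dots,r_N/r_1),\qquad R=\Big(\sum_{i\leqslant N}i\,r_i^2\Big)^{1/2}.$$

We regard $K_0$ and $K_1$ as sets of values of $x$. Two small parameters will be used: first $\delta$, and then $\nu$. The dimension is chosen last.

*Step 1: the law of the step length.* Let $\mu(z)=(1+z)^{-1/2}$. The map $z\mapsto z\mu(z)$ is an increasing diffeomorphism of $(0,\infty)$. Denote its inverse by $z(u)$, and put $\mu_u=\mu(z(u))$. As $u$ increases, $\mu_u$ decreases from $1$ to $0$, while $u\mu_u=z(u)/(1+z(u))$ increases. Define

$$h(u)=\big\langle g(1-\mu_u^2\vartheta)\big\rangle_1 .$$

The derivative of this average with respect to $\mu_u^2$ is $\langle|g'|\vartheta\rangle_1$, which is positive by (10) and Lemma 3.2(b). Hence $h$ is bounded and strictly decreasing. By (10) and (2),

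$$h(0+)>0,\qquad h(\infty)=g(1)<-\varsigma^2 .$$

For small $|\gamma_1|$, consider

$$d\ln u=(h(u)+\gamma_1)\,dt+\varsigma\,dB. \tag{11}$$

If $\varsigma=0$, this equation has a globally attracting equilibrium, continuous in $\gamma_1$, and its invariant law is the corresponding point mass. If $\varsigma>0$, it defines an ergodic diffusion, and the invariant density of $\ln u$ is proportional to

$$\exp\Big(\frac2{\varsigma^2}\int_1^u\big(h(u')+\gamma_1\big)\frac{du'}{u'}\Big).$$

As $h(\infty)<-\varsigma^2$, the invariant means of $u\mu_u$ and $u^2$ are finite and continuous in $\gamma_1$ near zero. Denote their values at $\gamma_1=0$ by $I_1$ and $I_2$. Choose $\Lambda_0$ so that the invariant law for $\gamma_1=0$ gives mass greater than $1-\varepsilon/8$ to $(1/\Lambda_0,\Lambda_0)$. Finally put

$$A=\frac{NI_1\langle1/\Theta\rangle_1}{I_2}\cdot\frac{r_1}{\kappa R}. \tag{12}$$

This is a smooth positive function of $x$.

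*Step 2: a reduced system.* The step length will be written $S=\delta r_1u$. In Step 4 we shall arrive at the system

$$\dot s_i=\frac{2\delta^2I_2}{N}\Big(\frac{u^2}{I_2}\,s_1-\frac{u\mu_u}{I_1}\,\kappa\,i\,s_i\Big),\qquad d\ln u=\Big(\langle g(a_\delta)\rangle_1-\frac{\dot s_1}{2s_1}\Big)dt+\varsigma\,dB, \tag{13}$$

where

$$a_\delta=1-\mu_u^2\vartheta+\delta^2\Big(\frac{(N+1)\,u\mu_u\,r_1}{2\Theta AR}-\frac{\mu_u^2\|\nabla R\|^2}{\Theta^2A^2}\Big).$$

We study it first, up to the time $t_\delta=NT/(2\delta^2I_2\omega)$, for initial data with $r_1=1$, $x\in K_0$ and $u\in[1/\Lambda_0,\Lambda_0]$. While $x\in K_1$, the drift of $\ln u$ differs from $h(u)$ by at most $C_1\delta^2(1+u^2)$, with $C_1$ independent of $\delta$.

Fix a small $\gamma_1>0$. Let $u^\pm$ solve (11) with $\pm\gamma_1$ and initial values $\Lambda_0^{\pm1}$. We claim that $u^+(t)^2=o(t)$ almost surely. For the stationary solution, the suprema of $u^2$ over successive unit intervals are identically distributed. They are integrable, because $u^2$ is integrable and the drift of $\ln u$ is bounded. The Borel–Cantelli lemma gives the claim for this solution. Since $h$ is decreasing, the distance between the logarithms of two solutions with the same noise is nonincreasing, and the claim follows for $u^+$.

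Thus $\sup_{t\leqslant t_\delta}\delta u^+(t)\to0$ almost surely as $\delta\to0$. With probability tending to one, the comparison principle gives

$$u^-\leqslant u\leqslant u^+$$

until $t_\delta$ or until $x$ leaves $K_1$, for all our initial data at once. The functions $u^2$ and $u\mu_u$ are increasing. Apply the ergodic theorem to $u^\pm$, taking first $\gamma_1$ and then $\delta$ small. The two quantities

$$\frac1{t_\delta}\sup_t\Big|\int_0^t\Big(\frac{u^2}{I_2}-1\Big)\Big|,\qquad\frac1{t_\delta}\sup_t\Big|\int_0^t\Big(\frac{u\mu_u}{I_1}-1\Big)\Big|, \tag{14}$$

with suprema over this time interval, are then arbitrarily small with probability arbitrarily close to one.

When the quantities (14) tend to zero, $s$ converges uniformly, in the time $2\delta^2I_2t/N$, to a solution of (7). Indeed, its equation is driven by two increasing functions that converge uniformly to the identity. The paths are therefore asymptotically equicontinuous, and every limit solves (7). In particular, $x$ does not leave $\operatorname{int}K_1$. Moreover, the laws of $u^\pm(t_\delta)$ approach the invariant laws.

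We can now fix $\delta$, then $\Lambda>\Lambda_0$, and an event $\mathcal E$ of probability greater than $1-\varepsilon/2$, on which the following holds for all our initial data:

- $(x,u)$ stays in the interior of $K_1\times[1/\Lambda,\Lambda]$ up to time $t_\delta$;
- at time $t_\delta$, it lies in the interior of $K_0\times[1/\Lambda_0,\Lambda_0]$;
- the inequalities of Lemma 4.1 hold with tolerance $3\varepsilon/4$, the time $t/\omega$ being replaced by $t\,t_\delta/T$.

When choosing $\delta$ we also require, as Lemma 3.2(a) permits, that

$$\Theta^2>\|Wq\|^2+w_*^2+\delta^2\|\nabla R\|^2/A^2\qquad\text{for }x\in K_1,\ q\in C_1. \tag{15}$$

*Step 3: the convex problem.* Add a gauge block $*$, pump blocks $[1],\dots,[m]$, and a valve block $0$. Thus $k=N+m+2$. Their proportions, and new coordinates $z,q,y$, are defined by

$$\begin{aligned}
\alpha_*&=\nu^3\beta_*, & r_*&=\delta\nu^3r_1z,\\
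\alpha_{[j]}&=\nu^4\beta_j, & r_{[j]}&=\delta\nu^4r_1z\,(1+\nu q_j),\\
\alpha_0&=\nu^6, & r_0&=\delta\nu^6r_1y.
\end{aligned}$$

The main blocks share the remaining proportion equally, so that $\alpha_i=1/N+O(\nu^3)$. With $S=\delta r_1u$, the variables $(x,u,z,q,y)$ are coordinates for the normalized state $r/S$. Put

$$\chi=\frac u{z\mu(z)},\qquad v=\frac{\mu(z)}{\Theta(q)},\qquad \psi=\Big(\frac1{v^2}-\|Wq\|^2-w_*^2-\frac{\delta^2\|\nabla R\|^2}{A^2}\Big)^{1/2}.$$

Note that $\psi$ depends on $(x,z,q)$, and not on $u$. Let $\mathcal D$ be the compact set defined by $x\in K_1$, $u\in[1/\Lambda,\Lambda]$ and

$$|z-z(u)|\leqslant\gamma_2,\qquad\operatorname{dist}(q,C_\chi)\leqslant\gamma_2,\qquad\Big|y-\frac u{v\psi}\Big|\leqslant\gamma_2. \tag{16}$$

Take $\gamma_2$ so small that $C_\chi$ is defined and that $z,q_j,\psi,y$ are positive on $\mathcal D$. For $\psi$, this is possible by (15) and $\mu\leqslant1$. In these coordinates $\mathcal D$ does not depend on $\nu$. Extend $\psi$ smoothly from a neighborhood of the projection of $\mathcal D$ to all $(x,z,q)$.

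Put $\hat q=zq$ and $\hat y=\nu y$. The quantities $r_1$, $r_1x$ and

$$r_1z=\frac{r_*}{\delta\nu^3},\qquad r_1\hat q_j=\frac{r_{[j]}}{\delta\nu^5}-\frac{r_*}{\delta\nu^4},\qquad r_1\hat y=\frac{r_0}{\delta\nu^5} \tag{17}$$

are linear functions of $r$. Define $F_0=\delta r_1\Xi$, where

$$\Xi=R(1,x)+\nu^3A(x)\big(w_*z+\nu^2\Gamma\big),\qquad \Gamma=z^2+\sum_j\frac{w_j\hat q_j^2}{2z}+\hat y\,\psi(x,z,\hat q/z)+L\hat y^2 .$$

We check convexity. Fix a compact box in the variables $(x,z,\hat q)$, with positive coordinates, whose interior contains the projection of $\mathcal D$. The Hessian of $\sum w_j\hat q_j^2/(2z)$ is nonnegative, with kernel spanned by $(z,\hat q)$. Adding $z^2$ makes it positive definite. For large $L$, the Hessian of $\Gamma$ in $(z,\hat q,\hat y)$ is therefore positive definite on the box at $\hat y=0$. It remains so for $|\hat y|\leqslant\hat y_0$, with $\hat y_0>0$ independent of $\nu$.

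On this convex set, split the Hessian of $\Xi$ according to $x$ and $(z,\hat q,\hat y)$. The first diagonal block is bounded below by a positive constant, because $R(1,x)$ is strongly convex on compact sets. The second is bounded below by a positive multiple of $\nu^5$. The off-diagonal block is $O(\nu^3)$. Since $\nu^6=o(\nu^5)$, the Schur complement is positive definite for small $\nu$. Thus $\Xi$ is convex. The function $F_0$ is its perspective composed with a linear map, so it is convex and homogeneous of degree one. For small $\nu$, its cone of definition contains all $r$ arising from $\mathcal D$.

Using (17), we find on $\mathcal D$ that

$$\begin{aligned}
\partial_iF_0&=\delta\,\partial_iR+O(\nu)\quad(1\leqslant i\leqslant N), & \partial_*F_0&=Aw_*+O(\nu),\\
\partial_{[j]}F_0&=Aw_jq_j+O(\nu), & \partial_0F_0&=A\psi+O(\nu).
\end{aligned} \tag{18}$$

These derivatives are positive. By Lemma 2.1, there is a convex block problem whose norm $F$ also satisfies (18) on $\mathcal D$. By the choice of $\psi$, we have $\|\nabla F\|=A/v+O(\nu)$. Up to errors $O(\nu)$, the vectors in (1) are therefore as follows.

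| Block | $\mathbf n$ | $e$ |
|---|---|---|
| main $i$ | $\delta v\,i\,r_i/(AR)$ | $\delta ur_1/(Nr_i)$ |
| gauge | $vw_*$ | $\beta_*u/z$ |
| pump $[j]$ | $vw_jq_j$ | $\beta_ju/z$ |
| valve | $v\psi$ | $u/y$ |

*Step 4: the limit $\nu\to0$.* On $\mathcal D$, the quantities $\dot x$, $\dot r_1/r_1$ and the drift of $\ln u$ are bounded independently of $\nu$. Substitution in (1) gives

$$\begin{aligned}
\nu^6\dot y&=u\,(u/y-v\psi)+O(\nu),\\
\nu^5\dot q&=\frac{u\mu(z)}z\,\big(\chi\beta-Wq/\Theta\big)+O(\nu),\\
\nu^3\dot z&=u\mu(z)\,\big(\chi\beta_*-w_*/\Theta\big)+O(\nu).
\end{aligned}$$

Fix a continuous Brownian path, and stop at $t_\delta$ or at the exit from $\mathcal D$. The paths of $(s,u)$ are equicontinuous as $\nu\to0$. We apply Lemma 4.2 three times.

1. On the scale $\nu^6$, with parameter $(x,u,z,q)$, the variable $y$ tracks the hyperbolic attracting equilibrium $u/(v\psi)$.
2. On the scale $\nu^5$, with parameter $(x,u,z)$, the variable $q$ tracks $C_\chi$.
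3. Part (b) of the second application, with $h'_\nu=\nu^3$, shows that $z$ satisfies the hypothesis of the lemma on the scale $\nu^3$, with parameter $(x,u)$ and field $u\mu(z)J(\chi)$. Since $\partial\chi/\partial z<0$, Lemma 3.2(c) shows that $z(u)$ is a hyperbolic attracting equilibrium.

Let $\gamma'$ be the least of the three constants supplied by the lemma. Define $K$ by $x\in K_0$, $u\in[1/\Lambda_0,\Lambda_0]$, and (16) with $\gamma'$ in place of $\gamma_2$. Let $O$ be the cone where $x\in\operatorname{int}K_1$, with $\pi$ given by Lemma 4.1. Then $\pi(\operatorname{int}K)=M$.

Take any sequence $\nu\to0$ and any initial states in $K$, with $r_1=1$. By Lemma 4.2(a), the three inequalities (16) eventually remain strict. By Lemma 4.2(b), in integrals over times of order one we may first replace $y$ by $u/(v\psi)$, then average over $C_\chi$, and finally replace $z$ by $z(u)$.

After the first replacement, the table gives

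$$a=v^2\psi^2+\frac{uv}{z}\,(\beta\cdot Wq+\beta_*w_*)+\delta^2\,\frac{(N+1)\,uv\,r_1}{2AR}+O(\nu).$$

At $z=z(u)$ we have $\chi=1$, $u/z=\mu_u$ and $v=\mu_u/\Theta$, and this expression equals $a_\delta+O(\nu)$. For the main blocks, the table gives

$$\dot s_i=2\delta^2\Big(\frac{u^2s_1}N-\frac{uv\,r_1}{AR}\,i\,s_i\Big)+O(\nu).$$

Averaging replaces $v$ by $\mu_u\langle1/\Theta\rangle_1$, and (12) yields the first equation of (13). Hence every subsequential limit of $(s,u)$ solves (13).

On $\mathcal E$, these limits stay in the interior of $K_1\times[1/\Lambda,\Lambda]$. For small $\nu$ there is thus no exit from $\mathcal D$ before $t_\delta$. At time $t_\delta$, the distances in (16) tend to zero, so the state lies in $\operatorname{int}K$. Furthermore, the definitions of the coordinates, Euler's identity and (18) give

$$\|r\|^2=(1+O(\nu))\sum_{i\leqslant N}s_i,\qquad F^2=(1+O(\nu))\,\delta^2\sum_{i\leqslant N}i\,s_i .$$

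The estimates of Step 2 for the $s_i$ therefore carry over to $\|r\|$ and $F$.

Consequently, on $\mathcal E$, the solution of (1) eventually satisfies the analogues of (i)–(iii), with strict inequalities and final state in $\operatorname{int}K$. The sequence of initial states was arbitrary. By Fatou's lemma we can fix $\nu$ such that this has probability at least $1-2\varepsilon/3$ for every initial state in $K$. If $\varsigma=0$, the probability is then equal to one.

*Step 5: the limit $d\to\infty$.* The problem is now fixed. Put $C=t_\delta/(2c^2T)$. By homogeneity we may assume that $r_1(X_0)=1$. The paths obtained in Step 4 form a subset of an open set of paths, for the uniform topology, that satisfy (i)–(iii) and stay in a fixed compact subset of $(0,\infty)^{k+1}$.

Along any convergent sequence of initial states in $K$, Lemma 2.2 and the portmanteau theorem show that the lower limit of the probability of (i)–(iii) is at least $1-2\varepsilon/3$. It equals one when $\varsigma=0$. Compactness of $K$ gives uniformity. □

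**Comments.** Property (iii) shows that the simulation does not use up a resource stored in the initial state. By the Markov property, it can be repeated $j$ times on the same problem with probability at least $1-j\varepsilon$, each round starting from the point of $M$ where the previous one ended. For (SR), any fixed number of rounds succeeds with probability tending to one.

The proof uses the step-length rule only through Lemma 2.2. It applies to any rule for which the conclusions of that lemma hold.

## 6. Examples of divergence and chaos

The following statements hold for each $\lambda\geqslant3$ and each of the three rules.

**Corollary 6.1.** *Let $H:[0,1]\to\mathbb R$ be continuous with $H(0)=0$, and let $0<\varepsilon<1$. There exist a convex block problem, a constant $C$, and a nonempty open set of normalized initial states from which, for all large $d$,*

$$\mathrm P\Big[\ \sup_{t\leqslant1}\Big|\ln\frac{f_d(X_{\lfloor Cdt\rfloor})}{f_d(X_0)}-H(t)\Big|<\varepsilon\ \Big]\geqslant1-\varepsilon .$$

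**Proof.** By approximation we may assume that $H$ is smooth. Apply Theorem 5.1, with $T=1$ and a smaller tolerance, to the unit-speed rotation of $\mathbb R/2\mathbb Z$ and to a function $\rho$ equal to $H'/2$ on $[0,1]$. Start from the points of $\operatorname{int}K$ whose image under $\pi$ is close to $0$. □

**Corollary 6.2.** *For each integer $L\geqslant1$ and each $0<\varepsilon<1$, there exist a convex block problem, a constant $C$, and two nonempty open sets $U_-,U_+$ of normalized states with the following property. For large $d$, with probability at least $1-\varepsilon$, each of the first $L$ periods of $\lfloor Cd\rfloor$ generations divides $\|X_n\|$ and $f_d(X_n)$ by at least two if $Z_0\in U_-$, and multiplies them by at least two if $Z_0\in U_+$. For (SR), one problem, one constant and one pair of sets serve for all $L$ and $\varepsilon$.*

**Proof.** Take a flow on the circle with two hyperbolic sinks. Choose disjoint closed arcs around them that $\varphi_t$ maps into their interiors for $t>0$. Let $\rho=-1$ on one arc and $\rho=1$ on the other. Apply Theorem 5.1 with $T=1$ and a tolerance below $1/4$, so small that (i) keeps $\pi(Z_{n(1)})$ in the starting arc. Let $U_\pm$ consist of the points of $\operatorname{int}K$ mapped by $\pi$ into the interiors of the arcs, and iterate by (iii). For (SA) and (DR), take the tolerance below $\varepsilon/L$ as well. For (SR) this is unnecessary, since the failure probability of each round tends to zero. □

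**Comments.** For a chaotic example, let $\varphi$ be the geodesic flow on the unit tangent bundle of a compact hyperbolic surface. This is a mixing Anosov flow. On a suitable problem, the normalized chain reproduces it with any prescribed accuracy and for any prescribed number of Lyapunov times, and the progress of the algorithm follows an arbitrary continuous observable of it. In contrast with the example of [7], the mutations are Gaussian, the self-adaptation is log-normal, and three offspring suffice.

## 7. Discussion

Bienvenüe and François pointed to the difficulty of defining classes of problems on which evolution strategies work well, and to the possibility of chaos. Theorem 5.1 shows that both difficulties are present for the standard algorithm on symmetric, smooth, strongly convex problems. In large dimension, over finite horizons and from suitable initial states, this class contains approximations of all smooth flows on compact manifolds and of all convergence curves.

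This has consequences for two common methods. A steady-state analysis of (1) predicts convergence on each of our problems, including those on which the error grows by a prescribed factor. Estimating the sign of the rate by simulation can also mislead, since the runs in Corollary 6.2 give opposite answers on the same problem. A drift analysis valid for the whole class cannot show progress over every window of a prescribed number of generations, even after the step length has adapted.

The result has limits. The problems are designed, their condition numbers are large, and we have not estimated the dimension required. Initial states outside $K$ are not covered. For (SA) and (DR), the noise in the step length survives as $d\to\infty$, and the problem depends on the prescribed failure probability. The almost sure rate as $n\to\infty$ in a fixed dimension depends on excursions from $K$ that we do not control. It would be interesting to determine this rate for the present examples, and to find the largest condition number below which the noise-free system (1) must approach a steady state.

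## References

[1] Y. Akimoto, A. Auger, T. Glasmachers, D. Morinaga, Global linear convergence of evolution strategies on more than smooth strongly convex functions, SIAM J. Optim. 32 (2022) 1402–1429.

[2] Y. Akimoto, A. Auger, N. Hansen, Convergence of the continuous time trajectories of isotropic evolution strategies on monotonic $C^2$-composite functions, arXiv:1206.4968, 2012.

[3] A. Auger, Convergence results for the $(1,\lambda)$-SA-ES using the theory of $\varphi$-irreducible Markov chains, Theoret. Comput. Sci. 334 (2005) 35–69.

[4] A. Auger, N. Hansen, Linear convergence of comparison-based step-size adaptive randomized search via stability of Markov chains, SIAM J. Optim. 26 (2016) 1589–1624.

[5] H.-G. Beyer, The Theory of Evolution Strategies, Springer, Heidelberg, 2001.

[6] H.-G. Beyer, A. Melkozerov, The dynamics of self-adaptive multirecombinant evolution strategies on the general ellipsoid model, IEEE Trans. Evol. Comput. 18 (2014) 764–778.

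[7] A. Bienvenüe, O. François, Global convergence for evolution strategies in spherical problems: some simple proofs and difficulties, Theoret. Comput. Sci. 306 (2003) 269–289.

[8] J. Bolte, E. Pauwels, Curiosities and counterexamples in smooth convex optimization, arXiv:2001.07999, 2020.

[9] S.N. Ethier, T.G. Kurtz, Markov Processes: Characterization and Convergence, Wiley, New York, 1986.

[10] A. Gissler, Linear convergence of evolution strategies to local minima by coupling with quadratic models, arXiv:2611.32263, 2026.

[11] A. Greenbaum, V. Pták, Z. Strakoš, Any nonincreasing convergence curve is possible for GMRES, SIAM J. Matrix Anal. Appl. 17 (1996) 465–469.

[12] N. Hansen, An analysis of mutative $\sigma$-self-adaptation on linear fitness functions, Evol. Comput. 14 (2006) 255–275.

[13] S. Meyer-Nieberg, Self-Adaptation in Evolution Strategies, Dissertation, Universität Dortmund, 2007.

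[14] L.S. Pontryagin, L.V. Rodygin, Approximate solution of a system of ordinary differential equations involving a small parameter in the derivatives, Soviet Math. Dokl. 1 (1960) 237–240.

[15] R.T. Rockafellar, Convex Analysis, Princeton University Press, Princeton, 1970.

[16] G. Rudolph, Self-adaptive mutations may lead to premature convergence, IEEE Trans. Evol. Comput. 5 (2001) 410–414.

[17] S. Smale, On the differential equations of species in competition, J. Math. Biol. 3 (1976) 5–7.

[18] F. Takens, Detecting strange attractors in turbulence, in: Dynamical Systems and Turbulence, Warwick 1980, Lecture Notes in Math. 898, Springer, Berlin, 1981, pp. 366–381.

[19] T. Tao, On the universality of potential well dynamics, Dyn. Partial Differ. Equ. 14 (2017) 219–238.

[20] C. Touré, A. Auger, N. Hansen, Global linear convergence of evolution strategies with recombination on scaling-invariant functions, J. Global Optim. 86 (2023) 163–203.
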